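\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\capa}{\mathrm{Cap}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\G}{\mathrm{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Testing and Estimation of Neural Net Distance\\ for Arbitrary Discriminators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
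The neural net distance is the integral probability metric (IPM) that a generative adversarial network minimizes for a given class of discriminators. This paper studies its minimax rates for all discriminator classes at once, over distributions with bounded densities relative to a reference measure. We show that the smallest distance that can be detected from two samples is given, up to constant factors, by a capacity formula. The formula rests on a converse to the second moment method: for an arbitrary set of alternatives, the best $\chi^2$ lower bound is attained by some test, up to a constant factor in the sample size. For the detection threshold in Gaussian noise this factor is at most two, and two is attained. We also show that estimating the distance has the same minimax rate as estimating a norm in Gaussian white noise. A similar comparison holds for every bounded functional of a density that is bounded above and below, and it requires no smoothness.
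\end{abstract}

\section{Introduction}

A generative adversarial network (GAN)~\citep{goodfellow} fits a distribution $\nu$ to a data distribution $\mu$ by making the two hard to tell apart for a class $\F$ of discriminators. In many GAN models the resulting loss is an integral probability metric (IPM)~\citep{muller},
\begin{align}\label{eq:ipm}
d_\F(\mu,\nu)=\sup_{f\in\F}\left|\E_\mu f-\E_\nu f\right|.
\end{align}
When $\F$ consists of neural networks, \eqref{eq:ipm} is called the \emph{neural net distance}~\citep{arora}. Since $\mu$ is seen only through samples, any statement about the quality of a trained model depends on how much the samples reveal about $d_\F(\mu,\nu)$.

Ji and Liang~\citep{ji} posed this as a minimax problem. For networks with norm-bounded weights, they proved a lower bound by a two-point argument and an upper bound by Rademacher complexity. The bounds agree in the sample size and in the weight norms, but not in the depth or the input dimension. For richer discriminators the two techniques give different powers of the sample size. Two questions therefore arise for a general class $\F$. (a) What is the smallest value of $d_\F(\mu,\nu)$ that can be distinguished from zero? This is the resolution at which a model can be rejected on the basis of data. (b) How accurately can $d_\F(\mu,\nu)$ be estimated? Sharp answers are known for particular classes, and each was obtained by designing a procedure and a lower bound for that class.

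For distributions with bounded densities, we answer (a) by one variational formula that is valid for every $\F$, and we reduce (b), again for every $\F$, to a Gaussian problem with the same rate. Both results come from theorems about general testing and estimation problems.

\subsection{Our Contribution}

Let $n$ and $m$ be the two sample sizes, and let $N=\min\{n,m\}$. We write densities relative to a reference measure $\lambda$ as $1+\theta$.

\begin{itemize}
\item In Section~\ref{sec:test}, we determine the minimax separation for two-sample testing under any neural net distance. Up to a constant factor, it is the largest $\epsilon$ for which some prior on perturbations $\theta$ of size at least $\epsilon$ satisfies
\[
\E\exp\big(N\ip{\theta}{\theta'}\big)\le 2,
\]
where $\theta,\theta'$ are independent draws from the prior. The constant does not depend on the architecture, the activations, the weight constraints or the dimension. That such a prior obstructs testing is classical. We prove that there is no other obstruction. In fact, for every set of alternatives with bounded densities, the minimax error probability is bounded above and below by a capacity.

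\item In Section~\ref{sec:est}, we show that the minimax error of estimating any neural net distance equals, up to a constant factor, that of estimating the corresponding norm in Gaussian white noise. We give a comparison of the same kind for arbitrary functionals. It covers classes that are too rough for asymptotic equivalence in the sense of Le Cam.

\item In Section~\ref{sec:outline}, we present the two technical developments behind these results.
\begin{itemize}
\item An entropy inequality for Gaussian mixtures. Over priors on any given set, the least relative entropy to the null is at least the logarithm of the least second moment at half the sample size. The proof adds imaginary noise to the data and uses subharmonicity. The factor one half is optimal.
\item A comparison between Poisson sampling and Gaussian noise. Each can be traded for the other at a bounded exchange rate, simultaneously for all priors and all functionals.
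\end{itemize}
\end{itemize}

\subsection{Related Work}

\noindent{\bf Estimation of IPMs.} Besides~\citep{ji}, minimax bounds are known for the maximum mean discrepancy~\citep{tolstikhin}, total variation~\citep{jiao}, Besov IPMs~\citep{liang} and Wasserstein distances~\citep{nwr}. For general bounded classes, \citep{aiyer1,aiyer2} characterize consistent estimability by the fat-shattering dimension. Their characterization is distribution-free and qualitative. Ours assumes bounded densities and preserves rates up to constants.

\smallskip
\noindent{\bf Minimax testing.} Bounding the second moment of a mixture likelihood ratio is the standard way to prove testing lower bounds~\citep{ingster}. It has been matched by specially designed tests in many problems, including smooth alternatives~\citep{ingster,arias} and discrete distributions~\citep{paninski,valiant}. For general combinatorial families, \citep{addario} gives upper and lower bounds that need not match. In several planted matrix models, \citep{banks} obtained upper and lower bounds that differ by a factor $\sqrt2$ in signal strength. Theorem~\ref{th:gauss} shows that in Gaussian noise the second moment method, with the best prior, never loses more than this factor. We know of no earlier converse for arbitrary alternatives.

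\smallskip
\noindent{\bf Comparison of experiments.} Density estimation is asymptotically equivalent to Gaussian white noise when the smoothness exceeds $1/2$~\citep{nussbaum}, and equivalence fails at $1/2$~\citep{brown}. We use the weaker \emph{less noisy} order~\citep{korner}. Its description by $\chi^2$ divergences and its tensorization are known; see~\citep{makur,polyanskiy}. Theorem~\ref{th:compare} is a continuous-time version of that idea, proved with derivative formulas in the spirit of~\citep{guo}.

\smallskip
\noindent{\bf Capacities.} Our bounds resemble the capacity estimate for hitting probabilities of Markov chains in~\citep{bpp}. That estimate is proved with a stopping time, for which a general testing problem has no analogue. The energy we use is also the $L^2$ criterion for Gaussian multiplicative chaos~\citep{kahane}, whose connection with random shifts of a Gaussian measure is developed in~\citep{shamov}.

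\subsection{Notations}

We fix a probability measure $\lambda$ on a measurable space $\cX$, and write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2(\lambda)$. The \emph{overlap} of two distributions is $\ov(P,Q)=\int\min\{dP,dQ\}$, which is one minus their total variation distance. We use $\KL$, $\chi^2$ and $W_2$ for the relative entropy, the $\chi^2$ divergence and the quadratic Wasserstein distance. A \emph{prior} always means a finitely supported probability measure. Tests take values in $[0,1]$, procedures may be randomized, and a supremum over an empty set is zero. Throughout, $N=\min\{n,m\}$.

\section{Preliminaries and Problem Formulations}

This section specifies the discriminators and the distributions, states the two minimax problems, and defines the quantities that solve them.

\subsection{Neural Net Distance}

The motivating class $\F_{nn}$ consists of the depth-$d$ networks on $\R^h$,
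\begin{align}\label{eq:fnn}
\mathbf x\longmapsto \mathbf w_d^T\sigma_{d-1}\big(\mathbf W_{d-1}\sigma_{d-2}(\cdots\sigma_1(\mathbf W_1\mathbf x))\big),
\end{align}
with weights in some constraint set. Our theorems allow $\F$ to be any subset of $L^1(\lambda)$. For a bounded function $\theta$, define the seminorm
\[
\|\theta\|_\F=\sup_{f\in\F}\Big|\int f\theta\,d\lambda\Big|.
\]
Thus $d_\F(\mu,\nu)=\|d\mu/d\lambda-d\nu/d\lambda\|_\F$. The distributions $\mu,\nu$ range over a class $\cP$, which we identify with its set of $\lambda$-densities.

\begin{assumption}\label{as}
There are a constant $B\ge1$ and a nonempty convex set $\Theta=-\Theta$ of functions with $|\theta|\le1$ and $\int\theta\,d\lambda=0$ such that
\[
1+\Theta\ \subseteq\ \cP\ \subseteq\ 1+B\Theta
\qquad\text{and}\qquad D:=\sup_{\theta\in\Theta}\|\theta\|_\F<\infty .
\]
\end{assumption}

The main example is the class of all densities bounded by some $B\ge2$. Here $\Theta$ consists of all mean-zero functions bounded by one, and the densities may vanish. For Gaussian $\lambda$, this is a class of sub-Gaussian distributions. Another example is the class of densities on $[0,1]^h$ with H\"older norm at most $B-1$, where $B\ge3$ and $\Theta$ is the mean-zero part of the unit H\"older ball.

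\subsection{Minimax Testing and Estimation Problems}

We observe $n$ i.i.d.\ samples from $\mu$ and, independently, $m$ i.i.d.\ samples from $\nu$. The \emph{minimax separation} $\rho_{n,m}$ is the infimum of the $\epsilon>0$ for which some test $\phi$ satisfies
\[
\sup_{\mu=\nu\in\cP}\E\phi+\sup_{\mu,\nu\in\cP:\ d_\F(\mu,\nu)\ge\epsilon}\E(1-\phi)\le\frac14 .
\]
The \emph{minimax estimation error} is
\[
\Delta_{n,m}=\inf_{\hat d}\sup_{\mu,\nu\in\cP}\Big(\E\big|\hat d-d_\F(\mu,\nu)\big|^2\Big)^{1/2}.
\]
Thresholding an estimator at $\epsilon/2$ and applying Markov's inequality gives $\rho_{n,m}\le6\Delta_{n,m}$.

In the \emph{Gaussian model} with parameter $\theta\in L^2(\lambda)$ and time $t$, we observe
\begin{align}\label{eq:gauss}
Y(f)=\sqrt t\,\ip{\theta}{f}+W(f),\qquad f\in L^2(\lambda),
\end{align}
where $W$ is a centered Gaussian process with covariance $\ip{f}{f'}$. We denote its law by $P^t_\theta$, write $P_0$ for the law at $\theta=0$, and set $Q^t_\pi=\sum_\theta\pi(\theta)P_\theta^t$ for a prior $\pi$. For finitely many parameters, the restriction of $Y$ to their span is sufficient. The model then reduces to observing $\sqrt t\,\theta+g$ with a finite-dimensional standard Gaussian vector $g$.

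\begin{definition}
The energy of a prior $\pi$ on $L^2(\lambda)$ and the capacity of a nonempty set $A\subseteq L^2(\lambda)$ are
\[
\cE_t(\pi)=\sum_{\theta,\theta'}\pi(\theta)\pi(\theta')e^{t\ip{\theta}{\theta'}},
\qquad
\capa_t(A)=\Big(\inf_{\pi\text{ on }A}\cE_t(\pi)\Big)^{-1}.
\]
\end{definition}

Every moment $\E\ip{\theta}{\theta'}^k=\|\E\,\theta^{\otimes k}\|^2$ is nonnegative. Hence $\capa_t(A)\le1$, and $\capa_t(A)$ is non-increasing in $t$.

\section{Main Results}

\subsection{Minimax Testing Rate}\label{sec:test}

We begin with question (a). Define
\begin{align}\label{eq:kappa}
\kappa_N=\sup\Big\{\min_{\theta\in\operatorname{supp}\pi}\|\theta\|_\F\ :\ \pi\text{ is a prior on }\Theta\text{ with }\cE_N(\pi)\le2\Big\}.
\end{align}

\begin{theorem}[{\bf testing under any neural net distance}]\label{th:test}
Under Assumption~\ref{as}, for all $n,m\ge1$,
\[
\kappa_N\ \le\ \rho_{n,m}\ \le\ 44B\,\kappa_N .
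\]
The lower bound holds even if the distribution with the larger sample is known to be $\lambda$.
\end{theorem}

The definition of $\kappa_N$ involves no tests or likelihoods. It depends only on the set $\Theta$, the seminorm $\|\cdot\|_\F$ and the inner product. The underlying principle does not use the form of the alternative hypothesis at all, and it holds at every level of the error probability.

\begin{theorem}[{\bf testing against arbitrary alternatives}]\label{th:any}
Let $\cA$ be any nonempty set of distributions whose $\lambda$-densities are at most $b$, and let $A=\{d\mu/d\lambda-1:\mu\in\cA\}$. Define the minimax risk
\[
r_n(\cA)=\inf_\phi\Big\{\E_{\lambda^n}\phi+\sup_{\mu\in\cA}\E_{\mu^n}(1-\phi)\Big\}.
\]
Then, for all $n\ge1$,
\begin{align}\label{eq:any}
\frac12\capa_n(A)\ \le\ r_n(\cA)\ \le\ 4\capa_{n/(20b)}(A).
\end{align}
\end{theorem}

The lower bounds in Theorems~\ref{th:test} and~\ref{th:any} are the classical $\chi^2$ argument~\citep{ingster}. The new content is in the upper bounds. They say that whenever this argument fails for every prior, a good test exists after a constant-factor change of the separation or the sample size.

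The analysis of a test statistic usually spends most of its effort on the fluctuations under the alternative. For the purpose of bounding sample complexity, that step can now be omitted.

\begin{corollary}\label{co:cert}
In the setting of Theorem~\ref{th:any}, suppose that a statistic $\psi$ of $n$ samples satisfies $\E_{\lambda^n}\psi^2\le\delta$ and $\E_{\mu^n}\psi\ge1$ for all $\mu\in\cA$. Then $r_{n'}(\cA)\le4\delta$ for all $n'\ge20bn$.
\end{corollary}

We next evaluate the energy for the ReLU networks of~\citep{ji}. Let $\cP_{\rm uB}$ be the class of distributions on $\R^h$ with unbounded support whose mean has Euclidean norm at most $\Gamma$ and whose sub-Gaussian parameter is at most $\Gamma$. The upper bound of~\citep{ji} for this class contains a factor $\sqrt h$ that its lower bound lacks. The factor is necessary, even for testing.

\begin{corollary}\label{co:relu}
Let $\F=\F_{nn}$ with ReLU activations and Frobenius norm at most $M_F(i)$ in layer $i$. If $2\le d\le h\le N$, then over $\cP_{\rm uB}$ both $\rho_{n,m}$ and $\Delta_{n,m}$ are within universal constant factors of
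\[
\Gamma\prod_{i=1}^dM_F(i)\,\sqrt{h/N}.
\]
\end{corollary}

This example uses only the classical half of Theorem~\ref{th:test}, together with the upper bound of~\citep{ji}.

\subsection{Minimax Estimation Rate}\label{sec:est}

We turn to question (b). Let
\[
\Delta^\G_t=\inf_{\hat d}\sup_{\theta\in\Theta}\Big(\E_{P^t_\theta}\big|\hat d-\|\theta\|_\F\big|^2\Big)^{1/2}
\]
be the minimax error of estimating the seminorm in the Gaussian model~\eqref{eq:gauss}.

\begin{theorem}[{\bf estimating any neural net distance}]\label{th:est}
Under Assumption~\ref{as}, for all $n,m\ge1$,
\[
\frac14\Delta^\G_N\ \le\ \Delta_{n,m}\ \le\ 10B\,\Delta^\G_N .
\]
The lower bound holds even if the distribution with the larger sample is known to be $\lambda$.
\end{theorem}

No logarithmic factor is lost, so every sharp rate for estimating a norm in white noise over such a set $\Theta$ carries over to the corresponding IPM. Theorem~\ref{th:est} follows from a statement about general functionals.

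\begin{theorem}[{\bf estimating arbitrary functionals}]\label{th:func}
Let $\mathcal Q$ be any set of $\lambda$-densities with $a\le p\le b$, and let $T:\mathcal Q\to\R$ take values in an interval of length $L$. Let $R_n$ be the minimax mean squared error for $T(p)$ given $n$ i.i.d.\ samples from $p\in\mathcal Q$. Let $R^\G_t$ be the same quantity in the model~\eqref{eq:gauss} with $\theta=p-1$.

{\bf (I)} For $a\ge0$, we have $R_n\le2R^\G_{n/(2b)}$.

{\bf (II)} For $a>0$, we have $R_n\ge R^\G_{2n/a}-\frac14L^2e^{-n/4}$.
\end{theorem}

\subsection{Optimality of the Bounds and Discussions}\label{sec:disc}

We comment on the use of the formula and on the role of the assumptions.

\begin{itemize}
\item Formula~\eqref{eq:kappa} gives upper bounds without the construction of a test. For example, let $\lambda$ be uniform on $k$ points and let $\F$ consist of all functions bounded by one. If $\cE_N(\pi)\le2$, then $\Sigma=\E\,\theta\otimes\theta$ satisfies $\operatorname{tr}\Sigma^2=\E\ip{\theta}{\theta'}^2\le2/N^2$. Hence
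\[
\E\|\theta\|_\F^2\le\operatorname{tr}\Sigma\le\sqrt{2k}/N,
\]
and $\kappa_N\le(2k)^{1/4}/\sqrt N$. This is the known rate for total variation~\citep{paninski}. The terms of higher order in the energy account for all other kinds of tests.

\item Under Assumption~\ref{as}, exact knowledge of one of the two distributions, for instance the generator, improves neither worst-case rate beyond a constant factor, when that distribution has the larger sample. This is false without a density bound. On $k$ points and at constant total variation distance, two-sample testing needs order $k^{2/3}$ samples, while order $k^{1/2}$ suffices for a known reference~\citep{chan,valiant}.

\item The linear dependence on $b$ in~\eqref{eq:any} is necessary. Take the single alternative $\mu=(1-\eta)\lambda+\eta\lambda(\cdot\mid S)$ with $\lambda(S)=\eta/(b-1)$. Then $r_n\ge(1-\eta)^n$, whereas $\capa_t=\exp(-t\eta(b-1-\eta))$. Letting $n\to\infty$ and then $\eta\to0$ shows that $20b$ cannot be replaced by a number below $b-1$.
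\end{itemize}

\subsection{Proof Outline for Theorems~\ref{th:test}--\ref{th:func}}\label{sec:outline}

The proofs have three steps. We state each as a theorem, since none of them is specific to IPMs. Complete proofs are in the appendix.

\medskip
\noindent{\bf Step 1: Trading samples for Gaussian noise.} Let $J$ be a random index in a finite set. To each value $j$ attach a $\lambda$-density $p_j=1+\theta_j$ and a real number $T_j$. Write $\mmse^{\rm P}_s$ for the least mean squared error in estimating $T_J$ from a Poisson process with intensity $sp_J\lambda$. Write $\mmse^\G_t$ for the same error in the model~\eqref{eq:gauss} with parameter $\theta_J$.

\begin{theorem}\label{th:compare}
If $a\le p_j\le b$ for all $j$, then for every $s\ge0$,
\[
\mmse^\G_{s/a}\ \le\ \mmse^{\rm P}_s\ \le\ \mmse^\G_{s/b}.
\]
The second inequality also holds for $a=0$.
\end{theorem}

The proof observes both experiments and replaces one by the other continuously. An infinitesimal amount of either kind of data reduces the error by the same expression, except for a division by the posterior mean density. That density lies in $[a,b]$.

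\medskip
\noindent{\bf Step 2: From relative entropy to energy.} For a fixed prior, the energy can be huge even when $Q_\pi^t$ is close to $P_0$, because of rare pairs $(\theta,\theta')$. The next theorem shows that a change of prior and a halving of the time always repair this.

\begin{theorem}\label{th:entropy}
For every nonempty $A\subseteq L^2(\lambda)$ and every $t>0$,
\[
\log\frac1{\capa_{t/2}(A)}\ \le\ \inf_{\pi\text{ on }A}\KL(Q^t_\pi\|P_0)\ \le\ \log\frac1{\capa_t(A)} .
\]
\end{theorem}

The first inequality is an equality when $A$ is a single point. To prove it, we take the potential $\Psi$ of the energy-minimizing prior, which is large on $A$, and extend it to an entire function. We evaluate $\Psi$ at the data plus independent \emph{imaginary} Gaussian noise. The total noise is then invariant under complex rotations. Since $\log|\Psi|$ is subharmonic on complex lines, the noise cannot decrease its mean. This replaces any control of the variance under the alternative.

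\medskip
\noindent{\bf Step 3: From error probability to relative entropy.} Let $r^\G_t(A)$ be the minimax sum of the two error probabilities for testing $\theta=0$ against $\theta\in A$ in the model~\eqref{eq:gauss}. By reweighting the prior and using a transport inequality, we turn a lower bound on the overlap into an upper bound on the relative entropy at a slightly earlier time. With Step 2, this gives the following.

\begin{theorem}\label{th:gauss}
For every nonempty $A\subseteq L^2(\lambda)$, every $t>0$ and every $s\in(0,1)$,
\begin{align}\label{eq:gaussrisk}
\frac12\capa_t(A)\ \le\ r_t^\G(A)\ \le\ \big(\capa_{st/2}(A)\big)^{(1-s)/(4s)} .
\end{align}
In particular, $s=1/5$ gives $r^\G_t(A)\le\capa_{t/10}(A)$.
\end{theorem}

Along any sequence of problems, $r_t^\G\to0$ therefore requires $\capa_t\to0$, and it follows from $\capa_{ct}\to0$ for any fixed $c<1/2$. The constant $1/2$ is optimal. Indeed, let $A$ consist of $k$ orthogonal vectors with $t\|\theta\|^2=x\log k$. Then $\capa_{ct}(A)=k/(k-1+k^{cx})$, which tends to zero if $cx>1$. On the other hand, it is classical that $r_t^\G(A)\to1$ for every $x<2$~\citep{ingster}.

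\medskip
\noindent{\bf Summary.} Theorem~\ref{th:compare} and the minimax theorem give Theorem~\ref{th:func}, and adding Theorem~\ref{th:gauss} gives Theorem~\ref{th:any}. For Theorems~\ref{th:test} and~\ref{th:est}, we pass to the Gaussian model, subtract the two observations, and use the homogeneity of $\|\cdot\|_\F$.

\section{Conclusion}

For bounded densities, we characterized the minimax testing rate of every neural net distance by a capacity formula, and we identified its minimax estimation rate with that of a Gaussian problem. The underlying theorems apply to arbitrary alternatives and functionals. Three things are not achieved here. The optimal procedures come from the minimax theorem and need not be efficiently computable. The estimation result is a reduction and not a closed formula. Finally, unbounded density ratios require a different formula, as Section~\ref{sec:disc} shows, and finding it remains open.

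\begin{thebibliography}{99}\small
\bibitem{addario} L.~Addario-Berry, N.~Broutin, L.~Devroye, and G.~Lugosi. On combinatorial testing problems. \emph{Ann. Statist.}, 38, 2010.
\bibitem{aiyer1} S.~Aiyer, Y.~Mansour, S.~Moran, and H.~Shao. A theoretical framework for statistical evaluability of generative models. arXiv:2604.05324, 2026.
\bibitem{aiyer2} S.~Aiyer, Y.~Mansour, S.~Moran, H.~Shao, and T.~Waknine. Scale-sensitive shattering: Learnability and evaluability at optimal scale. arXiv:2605.13684, 2026.
\bibitem{arias} E.~Arias-Castro, B.~Pelletier, and V.~Saligrama. Remember the curse of dimensionality: The case of goodness-of-fit testing in arbitrary dimension. \emph{J. Nonparametr. Stat.}, 30, 2018.
\bibitem{arora} S.~Arora, R.~Ge, Y.~Liang, T.~Ma, and Y.~Zhang. Generalization and equilibrium in generative adversarial nets (GANs). In \emph{ICML}, 2017.
\bibitem{banks} J.~Banks, C.~Moore, R.~Vershynin, N.~Verzelen, and J.~Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. \emph{IEEE Trans. Inform. Theory}, 64, 2018.
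\bibitem{bargmann} V.~Bargmann. On a Hilbert space of analytic functions and an associated integral transform. \emph{Comm. Pure Appl. Math.}, 14, 1961.
\bibitem{bpp} I.~Benjamini, R.~Pemantle, and Y.~Peres. Martin capacity for Markov chains. \emph{Ann. Probab.}, 23, 1995.
\bibitem{bgl} S.~Bobkov, I.~Gentil, and M.~Ledoux. Hypercontractivity of Hamilton--Jacobi equations. \emph{J. Math. Pures Appl.}, 80, 2001.
\bibitem{brown} L.~Brown and C.-H. Zhang. Asymptotic nonequivalence of nonparametric experiments when the smoothness index is $1/2$. \emph{Ann. Statist.}, 26, 1998.
\bibitem{chan} S.-O. Chan, I.~Diakonikolas, G.~Valiant, and P.~Valiant. Optimal algorithms for testing closeness of discrete distributions. In \emph{SODA}, 2014.
\bibitem{fan} K.~Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA}, 39, 1953.
\bibitem{goodfellow} I.~Goodfellow et al. Generative adversarial nets. In \emph{NIPS}, 2014.
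\bibitem{guo} D.~Guo, S.~Shamai, and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory}, 51, 2005.
\bibitem{ingster} Yu.~Ingster and I.~Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{ji} K.~Ji and Y.~Liang. Minimax estimation of neural net distance. In \emph{NeurIPS}, 2018. arXiv:1811.01054.
\bibitem{jiao} J.~Jiao, Y.~Han, and T.~Weissman. Minimax estimation of the $L_1$ distance. \emph{IEEE Trans. Inform. Theory}, 64, 2018.
\bibitem{kahane} J.-P. Kahane. Sur le chaos multiplicatif. \emph{Ann. Sci. Math. Qu\'ebec}, 9, 1985.
\bibitem{korner} J.~K\"orner and K.~Marton. Comparison of two noisy channels. In \emph{Topics in Information Theory}. North-Holland, 1977.
\bibitem{liang} T.~Liang. Estimating certain integral probability metric (IPM) is as hard as estimating under the IPM. arXiv:1911.00730, 2019.
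\bibitem{makur} A.~Makur and Y.~Polyanskiy. Comparison of channels: Criteria for domination by a symmetric channel. \emph{IEEE Trans. Inform. Theory}, 64, 2018.
\bibitem{muller} A.~M\"uller. Integral probability metrics and their generating classes of functions. \emph{Adv. Appl. Probab.}, 29, 1997.
\bibitem{nwr} J.~Niles-Weed and P.~Rigollet. Estimation of Wasserstein distances in the spiked transport model. \emph{Bernoulli}, 28, 2022.
\bibitem{nussbaum} M.~Nussbaum. Asymptotic equivalence of density estimation and Gaussian white noise. \emph{Ann. Statist.}, 24, 1996.
\bibitem{paninski} L.~Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Trans. Inform. Theory}, 54, 2008.
\bibitem{polyanskiy} Y.~Polyanskiy and Y.~Wu. Application of the information-percolation method to reconstruction problems on graphs. \emph{Math. Stat. Learn.}, 2, 2019.
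\bibitem{shamov} A.~Shamov. On Gaussian multiplicative chaos. \emph{J. Funct. Anal.}, 270, 2016.
\bibitem{talagrand} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6, 1996.
\bibitem{tolstikhin} I.~Tolstikhin, B.~Sriperumbudur, and B.~Sch\"olkopf. Minimax estimation of maximum mean discrepancy with radial kernels. In \emph{NIPS}, 2016.
\bibitem{tsybakov} A.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{valiant} G.~Valiant and P.~Valiant. An automatic inequality prover and instance optimal identity testing. \emph{SIAM J. Comput.}, 46, 2017.
\end{thebibliography}

\appendix

\section{Standard Tools}

We use the following inequalities from~\citep[Section 2.4]{tsybakov}, where $\chi^2=\chi^2(Q\|P)$:
\begin{align}\label{eq:div}
\KL(Q\|P)\le\log(1+\chi^2),\qquad
\ov(P,Q)\ge\max\Big\{\frac1{2(1+\chi^2)},\ 1-\frac{\sqrt{\chi^2}}2\Big\}.
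\end{align}
Expanding the square of a mixture likelihood ratio gives
\begin{align}\label{eq:chiG}
1+\chi^2(Q_\pi^t\|P_0)=\cE_t(\pi).
\end{align}
Similarly, if each $1+\theta$ in the support of $\pi$ is the density of a distribution $\mu_\theta$, then $1+\ip{\theta}{\theta'}\ge0$ and
\begin{align}\label{eq:chiI}
1+\chi^2\Big(\sum_\theta\pi(\theta)\mu_\theta^n\,\Big\|\,\lambda^n\Big)=\E\big(1+\ip{\theta}{\theta'}\big)^n\le\cE_n(\pi).
\end{align}
If $T=\pm1$ with equal probability and the data have law $Q_\pm$ given $T$, then the least mean squared error for $T$ is $\mmse=\int 2\,dQ_+dQ_-/(dQ_++dQ_-)$. Hence
\begin{align}\label{eq:ovmmse}
\ov(Q_+,Q_-)\le\mmse\le2\,\ov(Q_+,Q_-).
\end{align}

\begin{lemma}[minimax theorem]\label{le:minimax}
Consider a family of distributions dominated by a probability measure $P$.

{\bf (I)} The minimax mean squared error for a bounded real functional is the supremum, over priors, of the Bayes error.

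{\bf (II)} The minimax sum of the two error probabilities for testing one subfamily against another is the supremum, over pairs of priors, of the overlap of the two mixtures.
\end{lemma}

\begin{proof}
It suffices to consider procedures with values in a fixed compact interval. They form a weakly compact convex subset of $L^2(P)$. The average risk is affine in the prior, or in the pair of priors. As a function of the procedure it is convex, and it is norm-continuous by bounded convergence, so it is weakly lower semicontinuous. Under these conditions, Fan's minimax theorem~\citep{fan} allows the infimum and the supremum to be interchanged.
\end{proof}

The lemma applies to the sampling models, which are dominated by powers of $\lambda$, and to the Gaussian model, which is dominated by $P_0$.

\section{Proof of Theorem~\ref{th:compare}}

Let $\pi_j>0$ be the probability of the index $j$. Under a reference measure, take a Poisson process on $\cX\times[0,\infty)$ with intensity $\lambda(dx)\,ds$, and let $\Pi_s$ be the $\cX$-coordinates of its points up to time $s$. Independently, let $(W_t(\theta_j))_j$ be a Brownian motion with covariance $t\ip{\theta_j}{\theta_k}$. If we observe the Poisson experiment up to time $s$ and the Gaussian experiment up to time $t$, the likelihood ratio of the index $j$ is
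\[
\ell_j=\prod_{x\in\Pi_s}p_j(x)\cdot\exp\Big(W_t(\theta_j)-\frac t2\|\theta_j\|^2\Big).
\]
Define
\[
Z=\sum_j\pi_j\ell_j,\qquad U=\sum_j\pi_jT_j\ell_j,\qquad r=\frac UZ,\qquad V(s,t)=\E\frac{U^2}Z,
\]
with the convention $0/0=0$. All expectations in this proof are under the reference measure. Since $r$ is the posterior mean of $T_J$, the Bayes error is $\sum_j\pi_jT_j^2-V(s,t)$. We compute the two partial derivatives of $V$. Put
\[
z(x)=\sum_j\pi_j\ell_j\theta_j(x),\qquad u(x)=\sum_j\pi_jT_j\ell_j\theta_j(x).
\]
Both functions have $\lambda$-integral zero, and we have the identity
\begin{align}\label{eq:expand}
\frac{(U+u)^2}{Z+z}=\frac{U^2}Z+\big(2ru-r^2z\big)+\frac{(u-rz)^2}{Z+z}.
\end{align}

\noindent{\bf Poisson direction.} New points arrive at rate one with law $\lambda$. A point at $x$ changes $(U,Z)$ to $(U+u(x),Z+z(x))$. The middle term of~\eqref{eq:expand} integrates to zero, so
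\begin{align}\label{eq:ds}
\partial_sV=\E\int\frac{(u-rz)^2}{Z+z}\,d\lambda .
\end{align}

\noindent{\bf Gaussian direction.} Condition on $\Pi_s$. If $Z=0$ at $t=0$, then it stays zero. Otherwise $Z$ stays positive, and $U$ and $Z$ are martingales in $t$ with quadratic covariation rates $\|u\|^2$, $\ip uz$ and $\|z\|^2$. The second-order part of~\eqref{eq:expand} in $(u,z)$ is $(u-rz)^2/Z$. It\^o's formula therefore gives
\begin{align}\label{eq:dt}
\partial_tV=\E\int\frac{(u-rz)^2}{Z}\,d\lambda .
\end{align}

To justify these computations, note that
\begin{align}\label{eq:sandwich}
aZ\le Z+z(x)=\sum_j\pi_j\ell_jp_j(x)\le bZ,
\qquad
u(x)-rz(x)=\sum_j\pi_j\ell_j(T_j-r)p_j(x).
\end{align}
Thus $|u-rz|\le2\max_j|T_j|\,(Z+z)$. The $\lambda$-integrals in~\eqref{eq:ds} and~\eqref{eq:dt} are continuous functions of $(\ell_j)_j$, bounded by a constant times $Z$. The integrand of the stochastic integral in It\^o's formula obeys the same bound. Moreover, $\E\ell_j^2=\exp((s+t)\|\theta_j\|^2)$ is locally bounded. Hence the stochastic integral has mean zero, and both derivatives are continuous in $(s,t)$ by uniform integrability.

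Comparing~\eqref{eq:ds} and~\eqref{eq:dt} by means of~\eqref{eq:sandwich}, we obtain
\[
a\,\partial_sV\le\partial_tV\le b\,\partial_sV .
\]
It follows that $\tau\mapsto V((1-\tau)s,\tau s/b)$ is non-increasing on $[0,1]$. If $a>0$, then $\tau\mapsto V((1-\tau)s,\tau s/a)$ is non-decreasing. Hence $V(0,s/b)\le V(s,0)\le V(0,s/a)$, which proves the theorem.\hfill$\square$

\section{Proofs of Theorems~\ref{th:entropy} and~\ref{th:gauss}}

\subsection{Proof of Theorem~\ref{th:entropy}}

The second inequality follows from~\eqref{eq:div} and~\eqref{eq:chiG}. For the first, fix a prior $\pi$ on $A$ with support $S$. By rescaling we may take $t=1$, and by sufficiency we may assume that $S\subset\R^k$ and $P_0=\mathcal N(0,\mathbf I_k)$.

Let $\pi^*$ minimize $\cE_{1/2}$ among priors on the finite set $S$, and let $\cE^*$ be the minimum. Then $\cE^*\ge1/\capa_{1/2}(A)$. Define the entire function
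\[
\Psi(\zeta)=\sum_{\theta'\in S}\pi^*(\theta')\exp\Big(\frac12\sum_{l=1}^k\zeta_l\theta'_l\Big),\qquad \zeta\in\mathbb C^k .
\]
For $\theta\in S$, the derivative of $\cE_{1/2}((1-\tau)\pi^*+\tau\delta_\theta)$ at $\tau=0$ is $2(\Psi(\theta)-\cE^*)$. It is nonnegative by minimality, so
\begin{align}\label{eq:potential}
\Psi(\theta)\ge\cE^*\qquad\text{for all }\theta\in S .
\end{align}
Let $g,g'$ be independent standard Gaussian vectors in $\R^k$, and put $\xi=g+ig'$. We evaluate $\Psi(Y+ig')$ under the two hypotheses.

\smallskip
\noindent{\bf Under the null.} Here $Y+ig'$ has the law of $\xi$. The computation behind the Segal--Bargmann isometry~\citep{bargmann} gives
\begin{align}\label{eq:null}
\E|\Psi(\xi)|^2
&=\sum_{\theta',\theta''}\pi^*(\theta')\pi^*(\theta'')\,
\E\exp\Big(\frac{\ip g{\theta'+\theta''}}2+i\,\frac{\ip{g'}{\theta'-\theta''}}2\Big)\nonumber\\
&=\sum_{\theta',\theta''}\pi^*(\theta')\pi^*(\theta'')
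\exp\Big(\frac{\|\theta'+\theta''\|^2-\|\theta'-\theta''\|^2}8\Big)=\cE^* .
\end{align}

\noindent{\bf Under the alternative.} Given $\theta\in S$, the vector $Y+ig'$ has the law of $\theta+\xi$. For fixed $\xi$, the function $w\mapsto\Psi(\theta+w\xi)$ is entire and does not vanish at $0$. Jensen's formula gives
\[
\frac1{2\pi}\int_0^{2\pi}\log|\Psi(\theta+e^{i\varphi}\xi)|\,d\varphi\ \ge\ \log\Psi(\theta).
\]
For every $\varphi$, the vector $e^{i\varphi}\xi$ has the same law as $\xi$. Also, $\log|\Psi|$ is bounded above by a constant times the norm of its argument, so Fubini's theorem applies. With~\eqref{eq:potential}, we obtain
\begin{align}\label{eq:alt}
\E\log|\Psi(\theta+\xi)|\ge\log\cE^* .
\end{align}

Appending the independent vector $g'$ to the data does not change the relative entropy. We apply the variational inequality $\KL(Q\|P)\ge\E_Q\log H-\log\E_PH$ with $H=|\Psi(Y+ig')|^2$. By~\eqref{eq:null} and~\eqref{eq:alt},
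\[
\KL(Q^1_\pi\|P_0)\ge2\log\cE^*-\log\cE^*=\log\cE^*\ge\log\frac1{\capa_{1/2}(A)} .
\]
This completes the proof.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:gauss}}

By Lemma~\ref{le:minimax}, $r_t^\G(A)=\sup_\pi\ov(Q_\pi^t,P_0)$. The lower bound thus follows from~\eqref{eq:div} and~\eqref{eq:chiG}.

For the upper bound, fix a prior $\pi$ on $A$, work in the span of its support, and let $o=\ov(Q^t_\pi,P_0)>0$. We use Talagrand's inequality~\citep{talagrand}: $W_2^2(Q,P)\le2\KL(Q\|P)$ for every $Q$ and every Gaussian $P$ with identity covariance. Define
\[
w=\min\Big\{1,\frac{dP_0}{dQ^t_\pi}\Big\},\qquad
o_\theta=\E_{P^t_\theta}w,\qquad
\pi'(\theta)=\frac{\pi(\theta)o_\theta}o,\qquad
d\widetilde P_\theta=\frac w{o_\theta}\,dP^t_\theta .
\]
Since $\sum_\theta\pi(\theta)o_\theta=o$, the measure $\pi'$ is a prior on $A$. Let $\widetilde Q=\sum_\theta\pi'(\theta)\widetilde P_\theta$.

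First, $d\widetilde Q=(w/o)\,dQ^t_\pi\le dP_0/o$. Hence $\KL(\widetilde Q\|P_0)\le\log(1/o)$, and
\[
W_2^2(\widetilde Q,P_0)\le2\log(1/o).
\]
Second, $w\le1$ implies $\KL(\widetilde P_\theta\|P^t_\theta)\le\log(1/o_\theta)$. Coupling the two mixtures component by component and using the concavity of the logarithm, we get
\[
W_2^2(Q^t_{\pi'},\widetilde Q)\le2\sum_\theta\pi'(\theta)\log\frac1{o_\theta}
\le2\log\sum_\theta\frac{\pi'(\theta)}{o_\theta}=2\log\frac1o .
\]
The triangle inequality now gives $W_2^2(Q^t_{\pi'},P_0)\le8\log(1/o)$.

Next, we convert this into an entropy bound by the standard smoothing argument; see~\citep{bgl}. The Markov kernel $y\mapsto\mathcal N(\sqrt s\,y,(1-s)\mathbf I)$ fixes $P_0$ and maps $Q^t_{\pi'}$ to $Q^{st}_{\pi'}$. The relative entropy between its outputs at $y$ and $y'$ is $s\|y-y'\|^2/(2(1-s))$. Averaging over an optimal coupling and using the joint convexity of relative entropy yields
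\[
\KL(Q^{st}_{\pi'}\|P_0)\le\frac s{2(1-s)}W_2^2(Q^t_{\pi'},P_0)\le\frac{4s}{1-s}\log\frac1o .
\]
By Theorem~\ref{th:entropy}, the left side is at least $\log(1/\capa_{st/2}(A))$. Solving for $o$ and taking the supremum over $\pi$ proves~\eqref{eq:gaussrisk}.\hfill$\square$

\section{Proofs of Theorems~\ref{th:any} and~\ref{th:func} and Corollary~\ref{co:cert}}

We first pass from Poisson sampling to a fixed sample size.

\begin{lemma}\label{le:fixed}
In the setting of Theorem~\ref{th:compare}, let $\mmse_n$ be the least mean squared error given $n$ i.i.d.\ samples from $p_J$. Then

{\bf (I)} $\mmse_n\le2\,\mmse^\G_{n/(2b)}$.

{\bf (II)} If $a>0$, then $\mmse_n\ge\mmse^\G_{2n/a}-e^{-n/4}\operatorname{Var}(T_J)$.

{\bf (III)} For any two priors on densities bounded by $b$, the overlap of their $n$-sample mixtures is at most four times the overlap of their Gaussian mixtures at time $n/(2b)$.
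\end{lemma}

\begin{proof}
The number $K$ of Poisson points has mean $s$ and is independent of $J$. Given $K$ and $J$, the points are i.i.d.\ with density $p_J$. Hence $\mmse^{\rm P}_s=\E\,\mmse_K$, where $\mmse_k$ is non-increasing in $k$ and $\mmse_0=\operatorname{Var}(T_J)$.

For $s=n/2$, Markov's inequality gives $\mathbb P(K\le n)\ge1/2$, so $\mmse_n\le2\,\mmse^{\rm P}_{n/2}$. For $s=2n$, the Chernoff bound gives $\mathbb P(K<n)\le e^{-n/4}$, so $\mmse^{\rm P}_{2n}\le\mmse_n+e^{-n/4}\operatorname{Var}(T_J)$. Theorem~\ref{th:compare} now gives (I) and (II).

For (III), choose one of the two priors by a fair coin $T=\pm1$ and include the coin in the index $J$. Then apply (I), and use~\eqref{eq:ovmmse} on both sides.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:func}]
Take the supremum over priors in Lemma~\ref{le:fixed}(I) and (II). Then use Lemma~\ref{le:minimax}(I) and the bound $\operatorname{Var}(T_J)\le L^2/4$.
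\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:any}]
By Lemma~\ref{le:minimax}(II), $r_n(\cA)$ is the supremum over $\pi$ of the overlap between $\lambda^n$ and the $n$-sample mixture. The lower bound follows from~\eqref{eq:div} and~\eqref{eq:chiI}. Since $b\ge1$, Lemma~\ref{le:fixed}(III) applies with the constant density as one of the priors. Together with Theorem~\ref{th:gauss}, it gives
\[
r_n(\cA)\le4\,r^\G_{n/(2b)}(A)\le4\capa_{n/(20b)}(A).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:cert}]
For any prior $\pi$ on $A$, the mean of $\psi$ under the mixture is at least one. The Cauchy--Schwarz inequality and~\eqref{eq:chiI} give $1\le\delta\,\cE_n(\pi)$. Hence $\capa_n(A)\le\delta$, and the claim follows from Theorem~\ref{th:any} and the monotonicity of the capacity.
\end{proof}

\section{Proofs of Theorems~\ref{th:test} and~\ref{th:est}}

By symmetry, assume that $N=n\le m$. In both lower bounds we take $\nu=\lambda$, so that the samples from $\nu$ carry no information. Both upper bounds use the following reduction.

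\subsection{Reduction from Two Samples to One}\label{app:red}

For $\mu\in\cP$, let $\theta_\mu=(d\mu/d\lambda-1)/(2B)$, which lies in $\frac12\Theta$. Replace each sample from $\mu$, with probability $1-1/(2B)$, by a fresh sample from $\lambda$. The result has density $1+\theta_\mu$. Do the same for $\nu$. Since $\Theta$ is convex and symmetric,
\begin{align}\label{eq:diff}
\theta:=\theta_\mu-\theta_\nu\in\Theta,\qquad\|\theta\|_\F=\frac{d_\F(\mu,\nu)}{2B}.
\end{align}
Let $\bar\lambda$ be the product of $\lambda$ and the uniform distribution on $\{1,2\}$. Using fair coins to choose between the two modified samples, we can generate $N$ i.i.d.\ points of $\cX\times\{1,2\}$ with $\bar\lambda$-density
\begin{align}\label{eq:label}
p(x,1)=1+\theta_\mu(x),\qquad p(x,2)=1+\theta_\nu(x).
\end{align}
This density is at most $b=3/2$. Theorem~\ref{th:func}(I) and Lemma~\ref{le:fixed}(III) therefore compare these points with the Gaussian model on $L^2(\bar\lambda)$ at time $N/3$.

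For $f\in L^2(\lambda)$, let $\bar f(x,1)=f(x)$ and $\bar f(x,2)=-f(x)$. The map $f\mapsto\bar f$ is an isometry, and $\int(p-1)\bar f\,d\bar\lambda=\ip\theta f/2$. Hence, in that Gaussian model, the process $f\mapsto Y(\bar f)$ has law $P^{N/12}_\theta$.

\subsection{Proof of Theorem~\ref{th:test}}

\noindent{\bf Lower bound.} Let $\epsilon<\kappa_N$. There is a prior on $\{\theta\in\Theta:\|\theta\|_\F\ge\epsilon\}$ with $\cE_N(\pi)\le2$, and each $1+\theta$ belongs to $\cP$. By~\eqref{eq:div} and~\eqref{eq:chiI}, the overlap of its mixture with $\lambda^N$ is at least $1/2$. No test has total error at most $1/4$, so $\rho_{n,m}\ge\kappa_N$.

\smallskip
\noindent{\bf Upper bound.} Let $\epsilon>44B\kappa_N$ and $A=\{\theta\in\Theta:\|\theta\|_\F\ge\epsilon/(2B)\}$. If the alternative hypothesis is empty, there is nothing to prove. Otherwise $A$ is nonempty by~\eqref{eq:diff}.

Let $\pi$ be a prior on $A$. Its image under $\theta\mapsto\theta/22$ is a prior on $\Theta$ whose support points have seminorm greater than $\kappa_N$. By~\eqref{eq:kappa}, the image has energy greater than $2$ at time $N$. In other words, $\cE_{N/484}(\pi)>2$. Jensen's inequality gives $\cE_{N/120}(\pi)\ge2^{484/120}$, and so
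\[
\capa_{N/120}(A)\le2^{-484/120}<\frac1{16}.
\]

Now take any prior on pairs with $\mu=\nu$ and any prior on pairs with $d_\F(\mu,\nu)\ge\epsilon$. By~\eqref{eq:diff}, $\theta=0$ under the first and $\theta\in A$ under the second. Processing the data can only increase the overlap. Appendix~\ref{app:red}, Lemma~\ref{le:fixed}(III) and Theorem~\ref{th:gauss} therefore bound the overlap of the two mixtures of the original samples by
\[
4\,r^\G_{N/12}(A)\le4\capa_{N/120}(A)<\frac14 .
\]
This bound does not depend on the priors. By Lemma~\ref{le:minimax}(II), some test has total error at most $1/4$.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:est}}

\noindent{\bf Upper bound.} For $K\ge1$ we have $P^{t/K^2}_\theta=P^t_{\theta/K}$ and $\theta/K\in\Theta$. Multiplying an estimator by $K$ thus shows that $\Delta^\G_{t/K^2}\le K\Delta^\G_t$. Apply Theorem~\ref{th:func}(I) to the densities~\eqref{eq:label} and the functional $\|\theta_\mu-\theta_\nu\|_\F\in[0,D]$. By Appendix~\ref{app:red},
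\[
\frac{\Delta_{n,m}^2}{4B^2}\le2\big(\Delta^\G_{N/12}\big)^2\le24\big(\Delta^\G_N\big)^2 .
\]
Hence $\Delta_{n,m}\le\sqrt{96}\,B\Delta_N^\G\le10B\Delta^\G_N$.

\smallskip
\noindent{\bf Lower bound.} Apply Theorem~\ref{th:func}(II) to $\mathcal Q=1+\frac12\Theta\subseteq\cP$ and $T(p)=\|p-1\|_\F$, with $a=1/2$ and $L=D/2$. Since $P^{4N}_{\theta/2}=P^N_\theta$, we obtain
\begin{align}\label{eq:lb1}
\Delta_{n,m}^2\ge\frac14\big(\Delta^\G_N\big)^2-\frac{D^2}{16}e^{-N/4}.
\end{align}
To absorb the last term, compare the densities $1$ and $1+\theta/\sqrt N$ for $\theta\in\Theta$. By~\eqref{eq:div} and~\eqref{eq:chiI}, the overlap of their $N$-fold products is at least $1/(2e)$. The two distances to $\lambda$ differ by $\|\theta\|_\F/\sqrt N$. By~\eqref{eq:ovmmse}, and taking the supremum over $\theta$, we get $\Delta_{n,m}^2\ge D^2/(8eN)$. Since $Ne^{-N/4}\le4/e$, the last term of~\eqref{eq:lb1} is at most $2\Delta_{n,m}^2$ in absolute value. Hence $\Delta^\G_N\le\sqrt{12}\,\Delta_{n,m}\le4\Delta_{n,m}$.\hfill$\square$

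\section{Proof of Corollary~\ref{co:relu}}

Let $M=\prod_{i=1}^dM_F(i)$ and assume that $N=n\le m$. Since $\rho_{n,m}\le6\Delta_{n,m}$, it suffices to bound $\Delta_{n,m}$ from above and $\rho_{n,m}$ from below.

\smallskip
\noindent{\bf Upper bound.} Theorem 7(I) of~\citep{ji} bounds the average Rademacher complexity of $\F_{nn}$, for any $\mu\in\cP_{\rm uB}$, by a universal constant times $\Gamma M\sqrt{(d+h)/n}$. By symmetrization, the same bound holds for $\E\,d_\F(\hat\mu_n,\mu)$, where $\hat\mu_n$ is the empirical distribution. The networks are $M$-Lipschitz, and the covariance of $\mu$ has trace at most $h\Gamma^2$. The Efron--Stein inequality therefore gives $\operatorname{Var}d_\F(\hat\mu_n,\mu)\le M^2\Gamma^2h/n$. The same bounds hold for $\nu$. By the triangle inequality and $d\le h$, the plug-in estimator has the required error.

\smallskip
\noindent{\bf Lower bound.} Let $\lambda=\mathcal N(0,\frac12\Gamma^2\mathbf I_h)$, let $g$ be a standard Gaussian variable, and let $z_0$ be the median of $|g|$. Put $\varphi(z)=\operatorname{sign}(|z|-z_0)$. For a unit vector $\mathbf w$, define
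\[
\theta_{\mathbf w}(\mathbf x)=\eta\,\varphi\big(\sqrt2\,\mathbf w^T\mathbf x/\Gamma\big),\qquad \eta=\tfrac12\sqrt{h/N}\le\tfrac12 .
\]
The distribution $\mu_{\mathbf w}$ with $\lambda$-density $1+\theta_{\mathbf w}$ is symmetric and has full support. For $\mathbf v\in\R^h$,
\[
\E_{\mu_{\mathbf w}}e^{\mathbf v^T\mathbf x}=\E_{\mu_{\mathbf w}}\cosh(\mathbf v^T\mathbf x)
\le1+2\big(e^{\Gamma^2\mathbf v^T\mathbf v/4}-1\big)\le e^{\Gamma^2\mathbf v^T\mathbf v/2}.
\]
Thus $\mu_{\mathbf w}$ and $\lambda$ belong to $\cP_{\rm uB}$. The class $\F_{nn}$ contains $\mathbf x\mapsto M\max\{0,\mathbf w^T\mathbf x\}$, so
\[
d_\F(\mu_{\mathbf w},\lambda)\ge\frac{\eta\,\Gamma M}{\sqrt2}\,\E\big[\varphi(g)\max\{0,g\}\big]
=\frac{\eta\,\Gamma M}{2\sqrt2}\,\E\big||g|-z_0\big| .
\]
The function $\varphi$ is even and has mean zero and variance one. Its Hermite expansion gives $\ip{\theta_{\mathbf w}}{\theta_{\mathbf w'}}\le\eta^2(\mathbf w^T\mathbf w')^2$. Let $\mathbf w,\mathbf w'$ be independent and uniform on $\{\pm h^{-1/2}\}^h$. The even moments of $\sqrt h\,\mathbf w^T\mathbf w'$ are at most those of $g$, so the resulting prior satisfies
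\[
\cE_N(\pi)\le\E\exp\big(N\eta^2g^2/h\big)=\E\,e^{g^2/4}=\sqrt2 .
\]
By~\eqref{eq:div} and~\eqref{eq:chiI}, every test has total error at least $1/2$. Hence $\rho_{n,m}\ge c\,\Gamma M\sqrt{h/N}$ for a universal constant $c>0$.\hfill$\square$

\end{document}
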